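# Slow Sampling in a Bayes Test for Monotonicity: Sharp Bounds for the Metropolis Walk on the Number of Bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayes test for monotonicity of Salomond (2013) is computed by a random walk Metropolis sampler on the number of bins of a regular histogram. We determine what this sampler achieves in Gaussian regression, with a fixed conjugate prior, a fixed starting point and geometric proposals. For every non constant regression function with a Lipschitz derivative, the posterior uses about $(n/\log n)^{1/3}$ bins, whereas after $n^\gamma$ iterations, $\gamma\ge1$, the sampler has stalled at about $(n\log n)^{1/4}$ bins. The logarithm of its mixing time is of order $n^{1/6}(\log n)^{5/6}$. We obtain the exact constants in both statements. When the test is computed from $T$ iterations, with $\log n\le\log T\le c(n/\log n)^{1/3}$, the separation it needs to detect all bounded Lipschitz alternatives is of exact order $1/\log T$. The negative results extend to a class of light tailed proposals.

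**Keywords:** Bayesian nonparametrics, Testing monotonicity, Regular histograms, Metropolis algorithm, Mixing time, Lower bounds.

## 1 Introduction

Regular histograms with a random number $k$ of bins are among the simplest adaptive priors. With conjugate heights, all parameters but $k$ can be integrated out. Only a distribution on the integers is left to simulate, and a random walk seems the obvious tool. Salomond (2013) takes this route to test whether $f$ belongs to the set $\mathcal F$ of non increasing functions in the model

$$Y_i=f(i/n)+\sigma_0\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N(0,1),\quad i=1,\dots,n. \tag{1}$$

That paper puts forward two advantages: a polynomial separation rate and an easy implementation. We show that the implementation cannot deliver the rate in polynomial time, and we determine what it does deliver.

### 1.1 Earlier work

The theory of this test concerns the exact posterior. Salomond (2013) states the separation rate $(n/\log n)^{-\alpha/(2\alpha+1)}$ against $\alpha$-Hölder alternatives, and Chakraborty and Ghosal (2021) obtain this rate for a related test. The later version, Salomond (2018), replaces the random walk by a truncated enumeration of $k$. Our negative results do not apply to enumeration.

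The closest observation we know of is numerical. Gugushvili et al. (2018, Appendix C) find several local maxima in the marginal likelihood of the number of bins for a discontinuous Poisson intensity, and attribute them to the discontinuity. Spurious local optima are also known in bandwidth selection (Hall and Marron, 1991).

Slow mixing has been proved for some high dimensional posteriors, for instance by Yang et al. (2016) and Bandeira et al. (2023). Vogrinc and Kendall (2021) study Metropolis chains on targets that are rough by construction. Our analysis is close in spirit to that of the random energy model by Fontes et al. (1998). We know of no earlier mixing bound for the number of bins.

### 1.2 A rough posterior for a smooth function

In our setting the target is one dimensional and $f$ is a fixed smooth function, for instance a straight line. The roughness comes from the fact that regular partitions are not nested. The residual of $f$ on $k$ bins is a sawtooth of frequency $k$, and sawtooths of different frequencies are nearly orthogonal. Each $k$ therefore picks up almost fresh noise. With $A$ of order $\sqrt n$, the log posterior is roughly

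$$-\frac{A^2}{2k^2}-\frac k2\log\frac nk+\frac AkZ_k,$$

where the $Z_k$ are weakly correlated standard Gaussian variables. The gain $A^2/k^3$ from one more bin falls below the noise $A/k$ at $k\approx n^{1/4}$, long before the posterior mode is reached.

Section 2 describes the sampler and gives its position after $T$ steps and its mixing time. Section 3 treats the test and Section 4 is a discussion. Proofs are in the appendices.

## 2 Behaviour of the sampler

### 2.1 The sampling procedure

Let $f_{\omega,k}$ be equal to $\omega_j$ on the $j$-th cell of $\{[0,1/k),\dots,[(k-1)/k,1]\}$. We identify a function with its vector of values at the design points and write $d_n(f,g)=n^{-1/2}\|f-g\|$. Let $P_k$ be the orthogonal projection on histograms with $k$ bins. Let $n_j$ be the number of design points in cell $j$, and $\bar Y_j,\bar f_j$ the cell means. The prior of Salomond (2013, Section 2.3) is

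$$\Pi(k)\propto e^{-\lambda k}\ \ (k\geq1),\qquad \sigma^2\sim IG(a,b),\qquad \omega_j\mid k,\sigma\overset{iid}{\sim}\mathcal N(m,\sigma^2/\mu).$$

We take $\lambda,a,b,\mu>0$ and $m\in\mathbb R$ to be fixed constants. The posterior of $k$ is

$$p(k)\propto e^{-\lambda k}\,b_k^{-(a+n/2)}\prod_{j=1}^k(1+n_j/\mu)^{-1/2},$$

$$2b_k=2b+\|Y-P_kY\|^2+\sum_{j=1}^k\frac{n_j\mu}{n_j+\mu}(\bar Y_j-m)^2. \tag{2}$$

The sampler $(K_t)$ starts from a fixed integer $k_0$. From $x$ it proposes $y=x+d$ with probability $q(d)$, and accepts with probability $\min\{1,p(y)/p(x)\}$, where $p(y)=0$ for $y\le0$. At each step, $(\omega^t,\sigma^t)$ is drawn from the posterior given $k=K_t$. We use two conditions.

**C1** The function $f$ is fixed and non constant, and has a Lipschitz derivative on $[0,1]$.

**C2** The proposal $q$ is symmetric, and there is $\beta>0$ such that $\sum_{j>d}q(j)\le e^{-\beta}\sum_{j\ge d}q(j)$ for all $d\ge1$.

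Nearest neighbour proposals and uniform proposals on a fixed window satisfy **C2**. Equality holds for the *geometric proposal* $q(d)=\frac12(e^\beta-1)e^{-\beta|d|}$, $d\neq0$. This is the choice of Salomond (2013, Section 3), with $e^{-\beta}=0.7$.

### 2.2 Theoretical results

We write $\mathrm P$ for the joint law of the data and the sampler, and set

$$J=\int_0^1f'(x)^2dx,\qquad A=\Big(\frac{nJ}{12\sigma_0^2}\Big)^{1/2}.$$

**Theorem 1** *Assume **C1** and **C2**. Let $T=T_n\ge n$ be such that $s=\log\log T/\log n$ satisfies $\limsup s<1/6$. Define*

$$\Delta=\big(\sqrt{1/2+s}-\sqrt{2s}\big)\sqrt{\log n},\qquad k_T=\Big(\frac{A\log T}{\beta\Delta}\Big)^{1/2}. \tag{3}$$

*Then for every $\varepsilon>0$:*

*(a) $\mathrm P\big(\max_{t\le T}K_t\le(1+\varepsilon)k_T\big)\to1$;*

*(b) for the geometric proposal, $\mathrm P\big(K_t\ge(1-\varepsilon)k_T\text{ for all }T/\log T\le t\le T\big)\to1$.*

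For $T=n^\gamma$ with $\gamma\geq1$, this reads

$$k_T\sim\Big(\frac{\gamma}{\beta\sigma_0}\Big)^{1/2}\Big(\frac{Jn\log n}{6}\Big)^{1/4}.$$

By (a) and Lemma 2 below, with probability tending to one every histogram drawn up to time $T$ is at distance at least $(1-o(1))\sqrt{J/12}/k_T$ from $f$. In polynomial time this distance is of order $(n\log n)^{-1/4}$. In contrast, the posterior concentrates on $k$ of order $(n/\log n)^{1/3}$, where the approximation error is of order $(\log n/n)^{1/3}$.

The next theorem gives the time needed to reach the posterior. Let $\mathrm{TV}(t)$ be the total variation distance between $p$ and the law of $K_{\lfloor t\rfloor}$ given the data.

**Theorem 2** *Assume **C1** and **C2**, and let*

$$\Gamma_n=(\sqrt2-1)\Big(\frac{nJ}{12\sigma_0^2}\Big)^{1/6}\Big(\frac{\log n}{3}\Big)^{5/6}.$$

*Then for every $\varepsilon\in(0,1)$, in probability:*

*(a) $\mathrm{TV}(e^{(1-\varepsilon)\Gamma_n})\to1$;*

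*(b) for the geometric proposal, $\mathrm{TV}(e^{(1+\varepsilon)\Gamma_n})\to0$.*

For the geometric proposal, the mixing time from $k_0$ is thus $\exp\{(1+o(1))\Gamma_n\}$. The quantity $\Gamma_n$ involves neither $\beta$ nor the hyperparameters, so tuning these constants has no first order effect. It increases with the signal to noise ratio.

The proofs are in Appendix A, and the constants arise as follows. Among $n^\kappa$ values of $k$, the largest $Z_k$ is about $\sqrt{2\kappa\log n}$. Within distance $n^s$ of such a peak, and apart from its immediate neighbours, the largest is about $\sqrt{2s\log n}$. The sampler lands on each peak with probability bounded from below. It can then leave by a long jump or by accepting a large loss of likelihood. In Theorem 1 the jump is cheaper, and $k_T$ is the point where its length reaches $\beta^{-1}\log T$. Near the mode the loss of likelihood is cheaper, and $\Gamma_n$ is this loss for $\kappa=1/3$ and $s=1/6$.

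## 3 Application to the test for monotonicity

Let $H(\omega,k)=\max_{i\le j}(\omega_j-\omega_i)$. Given thresholds $\tau_n^k\geq0$, the test computed from $T$ iterations is

$$\delta_n^T=\mathbb I\Big\{\frac1T\sum_{t=1}^T\mathbb I\{H(\omega^t,K_t)>\tau_n^{K_t}\}>\frac12\Big\}.$$

Let $\mathcal L(L)$ be the set of $L$-Lipschitz functions bounded by $L$, for a fixed $L>0$.

**Theorem 3** *(a) Assume **C2**. For every $\eta\in(0,1)$ there is $c>0$ with the following property. If $\log n\le\log T\le c(n/\log n)^{1/3}$, there are $f_n\in\mathcal L(L)$ such that, whatever the thresholds $\tau_n^k\ge0$,*

$$d_n(f_n,\mathcal F)\ge \frac c{\log T}\ \text{ for large }n,\qquad \limsup_n\mathrm P_{f_n}(\delta_n^T=1)\le\eta.$$

*(b) Take the geometric proposal and $\tau_n^k=M_0\sqrt{k\log n/n}$ with $M_0>0$ fixed. There is $C$ such that, if $\log n\le\log T\le(n/\log n)^{1/3}$,*

$$\sup_{f\in\mathcal L(L),\ d_n(f,\mathcal F)\ge C/\log T}\mathrm P_f(\delta_n^T=0)\to0.$$

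The set $\mathcal L(L)$ is contained in the Hölder ball $\mathcal H(\alpha,L)$ for every $\alpha\le1$. With $n^\gamma$ iterations, the separation rate over each of these balls is therefore no better than $1/\log n$, and no calibration of the threshold changes this. For the test in (b) and $T\ge n$, detecting Lipschitz alternatives at the rate $(n/\log n)^{-1/3}$ requires $\log T$ of order $(n/\log n)^{1/3}$, and this order suffices.

## 4 Discussion

The obstruction belongs to the sampler and is easy to avoid once it is known. By Lemma 1, for Lipschitz $f$ the posterior mass of $\{k>n^{2/5}\}$ is negligible. All the remaining weights in (2) can be computed from partial sums of the data in $O(n)$ operations. Our results thus give a strong reason for the enumeration used in Salomond (2018).

A more elaborate local sampler does not remove the traps. The remark after the proof of Lemma 5 shows that, under **C1** and from a suitable starting distribution, the bound of Theorem 2(a) holds for every Markov kernel that preserves the posterior and whose moves in $k$ have uniformly exponential tails. This includes reversible jump and non reversible kernels with such moves.

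Our results are asymptotic and do not contradict the simulations of Salomond (2013), where $n\le2500$. We have not treated data driven hyperparameters or the type I error of $\delta_n^T$. For $\alpha<1$, the exact separation rate as a function of $T$ remains open.

## References

Bandeira, A. S., Maillard, A., Nickl, R., and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Philos. Trans. Roy. Soc. A*, 381.

Chakraborty, M. and Ghosal, S. (2021). Convergence rates for Bayesian estimation and testing in monotone regression. *Electron. J. Stat.*, 15. arXiv:2008.01244.

Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, 1(1):36–61.

Fontes, L. R. G., Isopi, M., Kohayakawa, Y., and Picco, P. (1998). The spectral gap of the REM under Metropolis dynamics. *Ann. Appl. Probab.*, 8(3):917–943.

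Gugushvili, S., van der Meulen, F., Schauer, M., and Spreij, P. (2018). Fast and scalable non-parametric Bayesian inference for Poisson point processes. arXiv:1804.03616.

Hall, P. and Marron, J. S. (1991). Local minima in cross-validation functions. *J. Roy. Statist. Soc. Ser. B*, 53(1):245–252.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, second edition. American Mathematical Society.

Salomond, J.-B. (2013). Adaptive Bayes test for monotonicity. arXiv:1303.6466, version of March 2013.

Salomond, J.-B. (2018). Testing un-separated hypotheses by estimating a distance. *Bayesian Anal.*, 13(2):461–484.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 41:463–501.

Vogrinc, J. and Kendall, W. S. (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.*, 31(2). arXiv:1910.09485.

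Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.*, 44(6):2497–2532.

## A Proof of Theorems 1, 2 and 3

By rescaling we take $\sigma_0=1$. Throughout, $n$ is large, and "w.h.p." means with probability tending to one. Constants $c,C$ do not depend on $n$, $k$ or $T$. Put $B_k=\|f-P_kf\|^2$ and

$$\ell(k)=-\lambda k-\frac12\sum_j\log(1+n_j/\mu)-\Big(a+\frac n2\Big)\log\frac{2b_k}{\|\epsilon\|^2},$$

so that $p(k)\propto e^{\ell(k)}$.

We use two elementary bounds, conditionally on the data. By **C2**,

$$\mathrm P(\text{one of the first }T\text{ proposals is longer than }d)\le e^\beta Te^{-\beta d}. \tag{4}$$

Invariance of $p$ gives $p(x)\mathrm P_x(K_t\in E)\le p(E)$. Hence, for $x\notin E$,

$$\mathrm P_x(K\text{ visits }E\text{ within }T\text{ steps})\le T\sum_{y\in E}e^{\ell(y)-\ell(x)}. \tag{5}$$

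The following five lemmas are proved in Appendix B.

**Lemma 1** *Uniformly over $f\in\mathcal L(L)$, w.h.p. we have $\sum_{k>n^{2/5}}e^{\ell(k)}\le e^{-\lambda n^{2/5}/2}$ and, uniformly in $k\le n^{2/5}$,*

$$\ell(k)=-\frac n2\log(1+B_k/n)+O\big(k\log n+\sqrt{B_k\log n}\big), \tag{6}$$

$$\ell(k)\le-\frac k2\log\frac nk+C(k+\log n), \tag{7}$$

$$\Pi\Big(\max_j|\omega_j-\bar f_j|>C\sqrt{k\log n/n}\ \Big|\ k,Y\Big)=o(1). \tag{8}$$

Lemmas 2, 3 and 4 assume **C1**. Let $Z_k=-\langle\epsilon,f-P_kf\rangle/\sqrt{B_k}$, a standard Gaussian variable, and let $r=\lceil\sqrt{\log n}\rceil$.

**Lemma 2** *For $k\le n^{2/5}$ we have $B_k=A^2/k^2+O(n/k^3)$ and $B_k\ge cn/k^2$. For $1\le d\le k$ with $k+d\le n^{2/5}$,*

$$|\mathrm{Cov}(Z_k,Z_{k+d})|\le C(1/d+d/k). \tag{9}$$

*There is a bounded deterministic sequence $c_n$ such that w.h.p., for all $k\le n^{2/5}$, we have $|Z_k|\le2\sqrt{\log n}$ and*

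$$\ell(k)=\Phi(k)+\frac AkZ_k+O\Big(\frac n{k^3}+\sqrt{k\log n}\Big),\qquad\Phi(u)=-\frac{A^2}{2u^2}-\frac u2\log\frac nu+c_nu. \tag{10}$$

We record some properties of $\Phi$. We have $\Phi'(u)=A^2/u^3-\varphi(u)$ with $\varphi(u)=\frac12\log(n/u)-\frac12-c_n$, and $\Phi''(u)=-3A^2/u^4+1/(2u)$. So $\Phi$ is concave on $[1,A^{2/3}]$. Its maximiser $k_*$ on this interval satisfies

$$k_*\sim\Big(\frac{3A^2}{\log n}\Big)^{1/3},\qquad \Gamma_n\sim\frac A{k_*}\big(\sqrt{2/3}-\sqrt{1/3}\big)\sqrt{\log n}. \tag{11}$$

On $[1,k_*]$ the function $u^2\varphi(u)$ is positive and increasing, and $k_*^3\varphi(k_*)=A^2$. Therefore

$$(1-u/k_*)A^2/u^3\le\Phi'(u)\le A^2/u^3,\qquad1\le u\le k_*. \tag{12}$$

For $k\le2k_*$ we have $\sqrt{k\log n}\le CA/k$. Hence, for $n^{1/5}\le x,y\le2k_*$ with $|y-x|\le x/r$, (10) gives

$$\ell(y)-\ell(x)=\Phi(y)-\Phi(x)+\frac Ax\Big\{Z_y-Z_x+O\Big(1+\frac A{x^2}\Big)\Big\}. \tag{13}$$

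**Lemma 3** *For $\eta\in(0,1)$ there is $C_\eta$ such that w.h.p., $\ell(y)\ge\ell(x)+\log n$ whenever $y\le(1-\eta)k_*$ and $y-x\ge r+C_\eta x^2\sqrt{\log n}/A$.*

**Lemma 4** *(i) W.h.p., every interval $I\subset[n^{1/5},n^{2/5}]$ of $w$ consecutive integers, with $r^{3/2}\le w\le(\min I)/r$, contains a site $y$ with $Z_y\ge\sqrt{2\log w}-4(\log n)^{7/16}$.*

*(ii) Fix $0\le s<\kappa$ and $\eta\in(0,1)$. Let $I\subset[n^{1/4},n^{1/3}]$ be a deterministic interval of length $n^{\kappa+o(1)}\le\min I$, and let $R=n^{s+o(1)}\geq r$. W.h.p., $I$ contains at least $\log n$ sites $x$, more than $2R$ apart, such that*

$$Z_x-Z_y\ge(1-\eta)\big(\sqrt{2\kappa}-\sqrt{2s}\big)\sqrt{\log n}\qquad\text{whenever }r<|y-x|\le R.$$

**Lemma 5** *Assume **C2** and condition on the data. Let $r_0\ge0$ be an integer and $h>0$. Let $x_1<\dots<x_N$ be more than $2r_0+h/\beta$ apart, with $k_0<x_1-r_0$. Suppose that for each $i$:*

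*(T1) $\ell(y)\le\ell(x_i)$ for all $y<x_i-r_0$;*

*(T2) $\ell(y)\le\ell(x_i)-h$ whenever $r_0<|y-x_i|\le r_0+h/\beta$.*

*Then $\mathrm P(\max_{t\le T}K_t>x_N+r_0)\le e^{-\beta N}+C(1+h)Te^{-h}$.*

We work on the events given by these lemmas.

### A.1 Proof of Theorem 1

By passing to subsequences we may assume that $s$ converges. Then $k_T=n^{1/4+s/2+o(1)}$ and $n^{1/4}\le k_T\le n^{1/3-c}$. Also $\Delta\asymp\sqrt{\log n}$. Let $\varepsilon\le1/10$.

**The sampler does not pass $k_T$.** Apply Lemma 4(ii) to $I=[(1+\varepsilon)k_T,(1+2\varepsilon)k_T]$, with $R=\log T\log n$ and $\eta=\varepsilon/3$. Each resulting site $x$ satisfies $Z_x-Z_y\ge(1-\varepsilon/2)\Delta$ for $r<|y-x|\le R$.

Set $h=(1+\varepsilon/2)\log T$. For $y\le x+r+h/\beta$, (12) and (3) give

$$\Phi(y)-\Phi(x)\le\frac{A^2}{x^3}\Big(r+\frac h\beta\Big)\le\frac Ax\,\frac{1+\varepsilon/2+o(1)}{(1+\varepsilon)^2}\,\Delta\le\frac Ax(1-\varepsilon)\Delta.$$

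If also $r<|y-x|\le R$, then (13) yields $\ell(y)-\ell(x)\le-\varepsilon A\Delta/(3x)\le-h$, since $A/x\ge n^{1/6}\geq\log T$. This proves (T2) with $r_0=r$, and (T1) for $y\ge x-R$. For $y<x-R$, (T1) follows from Lemma 3, because $y^2\sqrt{\log n}/A=O(\log T)$. By Lemma 5, $\max_{t\le T}K_t\le(1+3\varepsilon)k_T$ w.h.p. As $\varepsilon$ is arbitrary, (a) follows.

**The sampler reaches $k_T$.** Let $S=[(1-\varepsilon)k_T,\infty)$. For each $x\notin S$ we find a step $d(x)\geq1$ with

$$\ell(x+d(x))\ge\ell(x)+\log n. \tag{14}$$

For $x<n^{1/5}$, Lemma 3 allows $d(x)=r+1$. For the other $x$, put $z_0=\sqrt{2\log\log T}$ and $w=\lceil\varepsilon\log T/(12\beta)\rceil$. Lemma 4(i) provides $y=x+d(x)$ with

$$Z_y\ge z_0-o(\sqrt{\log n}),\qquad w\le d(x)-\frac{x^2}A(Z_x-z_0)_+\le2w.$$

Both $d(x)$ and $x^2\sqrt{\log n}/A$ are $O(\log T)$. So (12) and (13) give

$$\ell(y)-\ell(x)=\frac{A^2}{x^3}\Big\{d(x)+\frac{x^2}A(Z_y-Z_x)+o(\log T)\Big\}\ge\frac{A^2}{x^3}\cdot\frac w2,$$

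which implies (14).

Let $z_1=\sqrt{2\log k_T}$, so that $z_1-z_0\sim\Delta$. By the Gaussian tail bound, $\max_{x\le k_T}Z_x\le z_1$ w.h.p. On this event $(Z_x-z_0)_+/(z_1-z_0)\le(Z_x)_+/z_1$. Hence, for all $x\notin S$,

$$\beta d(x)\le\Big\{(1-\varepsilon)\frac{(Z_x)_+}{z_1}+\frac\varepsilon4\Big\}\log T.$$

Since $(1-\varepsilon)\log T\ge\frac23\log n\ge z_1^2$, it follows that

$$\sum_{x\notin S}e^{\beta d(x)}\le T^{1-3\varepsilon/4}\Big(e^{-z_1^2}\sum_{x\le k_T}e^{z_1(Z_x)_+}\Big). \tag{15}$$

The factor in parentheses has expectation at most $2$.

Give the edge $\{u,v\}$ the conductance $\min\{p(u),p(v)\}q(u-v)$. Starting from $x$, the expected number of visits to $x$ before hitting $S$ is $p(x)$ times the effective resistance between $x$ and $S$. This resistance is at most that of any path from $x$ to $S$ (Levin and Peres, 2017, Chapter 9). Starting from $k_0$, the expected number of visits to $x$ is no larger.

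Use the path $u_0=x$, $u_{i+1}=u_i+d(u_i)$, stopped in $S$. By (14), $p(x)/p(u_i)\le n^{-i}$. The expected hitting time of $S$, given the data, is thus at most

$$C\sum_{x\notin S}\ \sum_{i:\,u_i\notin S}n^{-i}e^{\beta d(u_i)}\le C\Big(1+\frac{2k_T}n\Big)\sum_{x\notin S}e^{\beta d(x)}.$$

By (15) and Markov's inequality, w.h.p. the chain enters $S$ before time $T^{1-\varepsilon/2}\le T/\log T$. By (a), it does so at a site $y\le2k_T$.

Finally let $x'=\lfloor(1-3\varepsilon/2)k_T\rfloor$. By (10) and (12), $\ell(y)-\ell(x')\ge cA^2/k_T^2\ge n^{1/3}$. By Lemma 3, $\ell(x)\le\ell(x')$ for all $x\le(1-2\varepsilon)k_T$. By (5), the chain returns to such an $x$ within $T$ steps with probability at most $nTe^{-n^{1/3}}\to0$. This proves (b). ∎

### A.2 Proof of Theorem 2

Note that $\Gamma_n\asymp n^{1/6}(\log n)^{5/6}$. On $[k_*/4,2k_*]$ we have $|\ell-\Phi|\le C\Gamma_n$ and $-\Phi''\asymp\log n/k_*$. By Lemma 3,

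$$\ell(y)\le\ell(\lfloor k_*/2\rfloor)\qquad\text{for }y<k_*/4. \tag{16}$$

**Lower bound.** Let $G=k_*/(\log n)^2$, so that $\Phi'\asymp1/\log n$ on $[k_*-3G,k_*-G/4]$. Apply Lemma 4(ii) to $I=[k_*-2G,k_*-G]$, with $R=n^{1/6}(\log n)^2$ and $\eta=\varepsilon/3$. Here $\kappa=1/3$ and $s=1/6$. By (11) and (13), each resulting site $x$ satisfies

$$\ell(y)-\ell(x)\le\Phi(y)-\Phi(x)-(1-\varepsilon/3-o(1))\Gamma_n,\qquad r<|y-x|\le R.$$

Set $h=(1-\varepsilon/2)\Gamma_n$. For $y\le x+r+h/\beta$ we have $\Phi(y)-\Phi(x)\le C\Gamma_n/\log n$. This gives (T2) with $r_0=r$, and (T1) for $y\ge x-R$. For $k_*/4\le y<x-R$ we have $\Phi(x)-\Phi(y)\ge cR/\log n\gg\Gamma_n$, so (T1) holds there too. The remaining $y$ are covered by (16).

By Lemma 5, w.h.p. the chain stays below $k_*-G/2$ up to time $e^{(1-\varepsilon)\Gamma_n}$. For $k_*/4\le y\le k_*-G/2$ we have $\Phi(k_*)-\Phi(y)\ge cG/\log n\gg\Gamma_n$. Together with (16), this shows that $p([1,k_*-G/2])\to0$, and proves (a).

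**Upper bound: confinement.** Let $\Omega=\{1,\dots,\lfloor2k_*\rfloor\}$. On $[3k_*/2,n^{2/5}]$ we have $\Phi'\le-\frac16\log n$. So $\Phi(k)\le\Phi(k_*)-\frac k{24}\log n$ for $2k_*\le k\le n^{2/5}$. Also $\Phi(k_*)\ge-n^{1/3}\log n$. By (10) and Lemma 1,

$$\sum_{k\notin\Omega}e^{\ell(k)}\le\exp\{\Phi(k_*)-n^{1/3}\}.$$

In particular $p(\Omega)\to1$.

By (4), w.h.p. no proposal before time $e^{2\Gamma_n}$ is longer than $3\Gamma_n/\beta$. To leave $\Omega$, the chain must then first visit $[k_*,k_*+3\Gamma_n/\beta]$, where $\ell\ge\Phi(k_*)-C\Gamma_n$. By (5), w.h.p. it does not leave $\Omega$ before time $e^{2\Gamma_n}$. It therefore suffices to treat the chain that rejects all proposals outside $\Omega$. Call its kernel $Q$ and its stationary law $\bar p=p(\cdot\mid\Omega)$.

**Upper bound: paths.** Fix $\eta\in(0,1/2)$ and $w=\lceil n^{1/6}\rceil$, so that $w=o(\Gamma_n)$. Let $x^\circ$ maximise $\ell$ on $\Omega$. By Lemma 3, $\ell(x+w)>\ell(x)$ for $x<(1-\eta)k_*$. Hence $x^\circ$ lies in $U=[(1-\eta)k_*,2k_*]$.

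The function $\Psi(u)=\Phi(u)+(A/u)\sqrt{(\log n)/3}$ is concave on $U$. W.h.p. $\max_{k\in\Omega}Z_k\le\sqrt{(2/3)\log n}$, and then

$$\ell\le\Psi+(1+o(1))\Gamma_n/(1-\eta)\quad\text{on }U.$$

By Lemma 4(i), any $w$ consecutive sites of $U$ include a site $y$ with $\ell(y)\ge\Psi(y)-o(\Gamma_n)$. Call these sites good. If a good $y$ lies between $x\in U$ and $x^\circ$, concavity gives

$$\ell(y)\ge\min\{\Psi(x),\Psi(x^\circ)\}-o(\Gamma_n)\ge\ell(x)-(1+o(1))\Gamma_n/(1-\eta).$$

Join each $x\in\Omega$ to $x^\circ$ by steps $+w$ until $U$ is reached, and then through consecutive good sites. The path has at most $n$ edges, each of length at most $w$. Each edge $(u,v)$ satisfies

$$\bar p(u)Q(u,v)\ge\bar p(x)/W,\qquad W=\exp\{(1+o(1))\Gamma_n/(1-\eta)\}.$$

**Upper bound: eigenvalues.** We follow Diaconis and Stroock (1991). Write

$$\mathcal E_\pm(g)=\langle g,(I\pm Q)g\rangle_{\bar p}=\frac12\sum_{u,v}\bar p(u)Q(u,v)\{g(u)\pm g(v)\}^2.$$

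The Cauchy–Schwarz inequality along the paths gives

$$\mathrm{Var}_{\bar p}(g)\le\sum_x\bar p(x)\{g(x)-g(x^\circ)\}^2\le n^2W\mathcal E_-(g).$$

There is a closed walk at $x^\circ$ of length $1$ or $3$ whose edges satisfy $\bar p(u)Q(u,v)\ge c\bar p(x^\circ)$. Indeed, if $x^\circ+1$ and $x^\circ+2$ both have mass at least $\bar p(x^\circ)/2$, take the triangle through them. Otherwise $Q(x^\circ,x^\circ)\ge q(2)/2$. Going along the path and this walk expresses $g(x)$ as a combination of the sums $g(u)+g(v)$, with coefficients $\pm1$ or $\pm\frac12$. Hence $\|g\|_{\bar p}^2\le Cn^2W\mathcal E_+(g)$.

All eigenvalues of $Q$ other than $1$ thus have modulus at most $1-c/(n^2W)$. The total variation distance at time $t$ is at most $\bar p(k_0)^{-1/2}e^{-ct/(n^2W)}$. By (6), $\log(1/\bar p(k_0))=O(n)$. Choosing $\eta$ with $1/(1-\eta)<1+\varepsilon$ proves (b). ∎

### A.3 Proof of Theorem 3

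For $f\in\mathcal L(L)$ we have $B_k\le L^2n/k^2$. For any $M\to\infty$ we have $\sqrt{B_k\log n}\le B_k/M+M\log n$. So (6) gives

$$\ell(k)=-(1+o(1))\frac n2\log(1+B_k/n)+O(M\log n),\qquad k\le2M\le n^{2/5}. \tag{17}$$

**Lower bound.** Fix an integer $N$ with $e^{-\beta N}\le\eta$, and put $\theta=1/(4\pi N^3)$. Let $\Lambda$ be a large integer depending only on $N$. Set $g=\lceil3\log T/\beta\rceil$, $M=\Lambda g$ and $x_i=M+ig$ for $1\le i\le N$. Take $f_n=(L/4)F$, where

$$F(x)=-x+v(x)+\frac{\sin(2\pi\Lambda Mx)}{\pi\Lambda M},\qquad v(x)=-\theta\sum_{i=1}^N\frac{i\sin(2\pi x_ix)}{x_i}.$$

The term $v$ creates $N$ traps, and the last term violates monotonicity.

We have $|v'|\le1/2$ and $F(0)=0$, so $f_n\in\mathcal L(L)$. Also $F'\ge1/4$ wherever $\cos(2\pi\Lambda Mx)\ge7/8$. This set contains $\Lambda M-1$ disjoint intervals of length $c/(\Lambda M)$. Hence $d_n(f_n,\mathcal F)\ge c/(\Lambda M)\ge c'/\log T$.

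Let $e_k$ be the squared $L^2[0,1]$ distance from $F$ to histograms with $k$ bins. Comparing sums with integrals gives $B_k/n=(L/4)^2e_k+O(1/(kn))$. The residual of $x\mapsto-x$ on $k$ bins is $\sum_{j\ge1}\sin(2\pi jkx)/(\pi jk)$, with squared norm $1/(12k^2)$. For $\Lambda>3N$ and $k\ge2M/3$, the integer $k$ divides $x_i$ only if $k=x_i$. Moreover $M^2\int v^2\le\theta/(8\pi)$. Thus, for $2M/3\le k\le2M$,

$$M^2e_k=\frac{M^2}{k^2}\Big(\frac1{12}-\frac\theta\pi\sum_ii\,\mathbb I\{k=x_i\}\Big)+\xi_k+O(1/\Lambda),\qquad0\le\xi_k\le\frac\theta{8\pi}.$$

For $k<2M/3$ and large $\Lambda$, the triangle inequality gives $M^2e_k\ge1/12$.

Since $x_N+g=M\{1+(N+1)/\Lambda\}$, for large $\Lambda$ we obtain

$$M^2(e_y-e_{x_i})\ge\theta/(2\pi)\qquad\text{for all }y<x_i+g,\ y\ne x_i.$$

For these $y$, (17) gives $\ell(y)-\ell(x_i)\le-c_1n/M^2+CM\log n$. This is at most $-2\log T$ if the constant $c$ in the theorem is small. Lemma 5, with $r_0=0$ and $h=2\log T$, shows that $\max_{t\le T}K_t\le2M$ with probability at least $1-\eta-o(1)$.

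For $k\le2M$, consecutive cell means of $F$ decrease by at least

$$\frac1{2k}-\frac2{\pi\Lambda M}-O(1/n)\ge\frac1{4k}.$$

For small $c$, the bound $C\sqrt{k\log n/n}$ in (8) is less than $L/(32k)$. Hence $\Pi(H(\omega,k)>0\mid k,Y)=o(1)$, uniformly in $k\le2M$. Markov's inequality for the proportion of draws with $H>0$ proves (a).

**Upper bound.** Let $k^\circ=\lceil(n/\log n)^{1/3}\rceil$ and $D=\lfloor\log T/(2\beta)\rfloor\le Ck^\circ$. By (4), w.h.p. all proposals have length at most $5D$.

By (6), $\ell\ge-C_1k^\circ\log n$ on $[k^\circ,k^\circ+5D]$. By (7), $\ell(k)\le-\frac k4\log n$ on $[k^\circ,n^{2/5}]$. The chain cannot jump over the first interval. So (5) shows that w.h.p. $\max_{t\le T}K_t\le C_2k^\circ$ for some constant $C_2$.

By (6), $\ell\ge-C_3n/D^2$ on $[D,6D]$. Let $S=\{k\le6D:\ell(k)\ge-C_3n/D^2\}$. Until it enters $S$, the chain is at sites $x<D$ with $\ell(x)<\ell(D)$. From such a site it moves to $D$ with probability $q(D-x)\ge cT^{-1/2}$. So w.h.p. it enters $S$ before time $T^{3/4}$.

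Let $E=\{k\le C_2k^\circ:B_k>C_4n/D^2\}$. As $k^\circ\log n\le Cn/D^2$, (17) gives $\ell\le-(C_3+1)n/D^2$ on $E$ when $C_4$ is large. By (5), the chain visits $E$ after entering $S$ with probability at most $nTe^{-n/D^2}$. This tends to zero, because $n/D^2\ge c\log T\log n$.

For $k\le C_2k^\circ$ outside $E$ we have $\tau_n^k\le C_5/\log T$. By (8), also $d_n(f_{\omega,k},f)\le C_5/\log T$ with conditional posterior probability $1-o(1)$. As in Salomond (2013), comparing $\omega$ with its running minimum gives $H(\omega,k)\ge d_n(f_{\omega,k},\mathcal F)$. If $d_n(f,\mathcal F)\ge3C_5/\log T$, then w.h.p. a proportion $1-o(1)$ of the draws exceed their threshold. This proves (b). ∎

## B Proof of Lemmas 1 to 5

### B.1 Proof of Lemma 1

Write $2b_k=\|\epsilon\|^2+u_k$, where

$$u_k=B_k+2\langle\epsilon,f-P_kf\rangle-\|P_k\epsilon\|^2+2b+\sum_j\frac{n_j\mu}{n_j+\mu}(\bar Y_j-m)^2. \tag{18}$$

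By Gaussian and chi-square tail bounds and a union bound, w.h.p. the following hold for all $k\le n^{2/5}$ and $j\le k$:

$$\begin{gathered}
|\langle\epsilon,f-P_kf\rangle|\le2\sqrt{B_k\log n},\qquad\big|\|P_k\epsilon\|^2-k\big|\le C(\sqrt{k\log n}+\log n),\\
\sqrt{n_j}\,|\bar Y_j-\bar f_j|\le2\sqrt{\log n},\qquad\big|\|\epsilon\|^2-n\big|+|\langle\epsilon,P_k(f-m)\rangle|\le C\sqrt{n\log n}.
\end{gathered} \tag{19}$$

The last sum in (18) is then $O(k)$. Hence $u_k=B_k+O(\sqrt{B_k\log n}+k+\log n)$, and in particular $u_k\ge-C(k+\log n)$. Since $|n_j-n/k|\le2$,

$$\sum_j\log(1+n_j/\mu)=k\log\frac n{k\mu}+O(k^2/n). \tag{20}$$

Now (6) and (7) follow, because $B_k\le Cn$ and $\log(1+\cdot)$ is Lipschitz on $[-1/2,\infty)$.

Given $k$ and $Y$, we have $\sigma^2\sim IG(a+n/2,b_k)$ with $b_k\le Cn$. So $\sigma\le C$ with posterior probability $1-o(1)$. Given $\sigma$ as well, $\omega_j$ is Gaussian with mean $\bar Y_j+O(k/n)$ and variance $\sigma^2/(n_j+\mu)$. This and (19) give (8).

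Let $m_k$ be the marginal density of $Y$ given $k$, and $p_f$ its true density. With $\nu=a+n/2$ and $z=\|\epsilon\|^2/2$,

$$\Pi(k)\frac{m_k(Y)}{p_f(Y)}=C\,\Gamma(\nu)z^{-\nu}e^ze^{\ell(k)}\ge cn^{-1/2}e^{\ell(k)}.$$

The inequality uses $z^{-\nu}e^z\ge\nu^{-\nu}e^\nu$ and Stirling's formula. Thus $\mathrm E\sum_{k>n^{2/5}}e^{\ell(k)}\le C\sqrt n\,e^{-\lambda n^{2/5}}$, and Markov's inequality concludes. ∎

### B.2 Proof of Lemma 2

Let $\psi(x)=x-\lfloor x\rfloor-\frac12$. The mean design point of a cell is within $O(1/n)$ of its centre. Taylor's formula therefore gives

$$k\,(f-P_kf)(i/n)=f'(i/n)\,\psi(ki/n)+O(1/k),\qquad i<n,$$

and the left side is bounded at $i=n$. For $0\le d\le k$, the function $f'(x)^2\psi(kx)\psi((k+d)x)$ has total variation $O(k)$. As $k/n\le1/k$, we get

$$\frac{k(k+d)}n\langle f-P_kf,f-P_{k+d}f\rangle=\int_0^1f'(x)^2\psi(kx)\psi((k+d)x)\,\mathrm dx+O(1/k).$$

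Let $\rho(v)=\int_0^1\psi(u)\psi(u+v)\,\mathrm du$. This function is Lipschitz and periodic, has mean zero, and satisfies $\rho(0)=1/12$. On each cell substitute $x=(j+u)/k$, and use

$$\int_0^1|\psi(u+v+ud/k)-\psi(u+v)|\,\mathrm du\le2d/k.$$

The integral becomes

$$\frac1k\sum_{j=0}^{k-1}f'(j/k)^2\rho(jd/k)+O\Big(\frac{1+d}k\Big)=\int_0^1f'(x)^2\rho(xd)\,\mathrm dx+O\Big(\frac{1+d}k\Big).$$

For $d=0$ the last integral is $J/12$, which gives the expansion of $B_k$. For bounded $k$, $B_k/n$ has a positive limit, since $f$ is continuous and non constant. Hence $B_k\ge cn/k^2$ for all $k\le n^{2/5}$. For $d\ge1$, integration by parts shows that the last integral is $O(1/d)$. This gives (9).

On the event (19), the last sum in (18) equals

$$\frac{\mu k}n\|P_k(Y-m)\|^2\{1+O(k/n)\}=\frac{\mu k}n\|f-m\|^2+O(1).$$

Also $|u_k|\le C(n/k^2+k)$, so that

$$\Big(a+\frac n2\Big)\log\Big(1+\frac{u_k}{\|\epsilon\|^2}\Big)=\frac{u_k}2+O\Big(|u_k|\sqrt{\frac{\log n}n}+\frac{u_k^2}n\Big)=\frac{u_k}2+O\Big(\frac n{k^3}+1\Big).$$

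Finally, $\sqrt{B_k}Z_k=(A/k)Z_k+O(\sqrt{n\log n}/k^2)$, and this error is $O(n/k^3)$. Combining these estimates with (18)–(20) gives (10), with

$$c_n=\tfrac12+\tfrac12\log\mu-\lambda-\mu\|f-m\|^2/(2n).\qquad∎$$

### B.3 Proof of Lemma 3

By (12), $\Phi(y)-\Phi(x)\ge(\eta/8)(A^2/x^3)\min(y-x,x)$. Hence (10) gives

$$\ell(y)-\ell(x)\ge\frac{A^2}{x^3}\Big\{\frac\eta8\min(y-x,x)-C\Big(1+\frac{x^2\sqrt{\log n}}A\Big)\Big\}.$$

Uniformly in $x\le k_*$, we have $A^2/x^3\ge\frac14\log n$ and $x^2\sqrt{\log n}/A=o(x)$. For large $C_\eta$, the expression in braces exceeds $4$ once $x$ exceeds a constant depending on $\eta$. For smaller $x$, (6) and Lemma 2 give $\ell(x)\le-cn$, while $\ell(y)\ge-o(n)$ because $y\ge r$. ∎

### B.4 Proof of Lemma 4

(i) Put $v=(\log n)^{7/16}$. Choose $N=\lfloor w/r\rfloor$ sites of $I$ with spacing $r$. By (9), their correlations are at most $\varrho=C/r$. By Slepian's inequality (Slepian, 1962), their maximum stochastically dominates

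$$\sqrt\varrho\,\xi_0+\sqrt{1-\varrho}\max_{1\le i\le N}\xi_i,$$

where the $\xi_i$ are independent standard Gaussian variables. This quantity is at least $\sqrt{2\log w}-4v$, unless $\sqrt\varrho\,\xi_0\le-v$ or $\max_{i\geq1}\xi_i\le\sqrt{2\log w}-2v$.

The first event has probability at most $\exp\{-c(\log n)^{11/8}\}$. For the second we distinguish two cases.

- If $\sqrt{2\log w}\le v$, its probability is at most $e^{-Nv^2/2}\le\exp\{-c(\log n)^{9/8}\}$.
- Otherwise $u=\sqrt{2\log w}-v$ is positive and $u^2\le2\log w-v^2$. The probability is then at most $\exp\{-N\,\mathrm P(\xi_1>u)\}\le\exp\{-ce^{v^2/2}/\log n\}$.

There are at most $n$ intervals $I$, so a union bound concludes.

(ii) Choose $s<s'<\kappa'<\kappa$ with $\sqrt{2\kappa'}-\sqrt{2s'}>(1-\eta)(\sqrt{2\kappa}-\sqrt{2s})$. Cut $I$ into windows of length $\lceil n^{\kappa'}\rceil$ and keep every other one. By (i), we obtain $n^{\kappa-\kappa'+o(1)}$ sites, more than $2R$ apart, at which

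$$Z_x\ge z:=\sqrt{2\kappa'\log n}-4v.$$

Let $z'=\sqrt{2s'\log n}$. If $x\in I$ and $r<|y-x|\le R$, the correlation of $Z_x$ and $Z_y$ is $o(1)$ uniformly, by (9). The Gaussian tail bound for $zZ_x+z'Z_y$ gives

$$\mathrm P(Z_x\ge z,\ Z_y\ge z')\le n^{-\kappa'-s'+o(1)}.$$

The expected number of such pairs is at most $n^{\kappa-\kappa'-(s'-s)+o(1)}$. By Markov's inequality, w.h.p. they involve fewer than half of the selected sites. The remaining sites have the required property. ∎

### B.5 Proof of Lemma 5

Let $x_i^*$ maximise $\ell$ on $[x_i-r_0,x_i+r_0]$. By (T1), a proposal from any $x<x_i^*$ to $x_i^*$ is accepted. With $d=x_i^*-x$, the chain therefore lands on $x_i^*$ with probability $q(d)$. By **C2**, it moves beyond $x_i^*$ with probability at most

$$\sum_{j>d}q(j)\le\frac{e^{-\beta}}{1-e^{-\beta}}\,q(d).$$

Summing over the time and origin of this move, we see that from any start below $x_i^*$, the first entrance into $[x_i^*,\infty)$ occurs and misses $x_i^*$ with probability at most $e^{-\beta}$.

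By (4), outside an event of probability $CTe^{-h}$, all proposals have length at most $h/\beta$. Suppose this is so and the chain passes $x_N+r_0$ by time $T$. There are two cases.

In the first case it has visited no $x_i^*$ before passing. It has then missed each of them in turn, landing each time below the next one. By the strong Markov property, this has probability at most $e^{-\beta N}$.

In the second case, consider its first visit to one of the $x_i^*$. It must later visit the set $\{y:r_0<|y-x_i|\le r_0+h/\beta\}$. By (5) and (T2), this has probability at most $2(h/\beta)Te^{-h}$. ∎

**Remark.** The argument in the second case uses only invariance and the tails of the moves. Consider any Markov kernel on $(k,\omega,\sigma)$ that preserves the posterior and, from every state, changes $k$ by more than $d$ with probability at most $Ce^{-\beta d}$. Start it from the posterior conditioned on $k=x_i^*$, for one of the sites of Section A.2. This initial law has density at most $1/p(x_i^*)$ with respect to the posterior, so (5) still holds. Hence w.h.p. the number of bins stays within $r$ of $x_i$ for $e^{(1-\varepsilon)\Gamma_n}$ steps, although this set has posterior mass tending to zero.
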